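# Assisted Common Information: Bounded and Logarithmic Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prabhakaran and Prabhakaran proved that, for a finite memoryless pair of sources, an affine map followed by an increasing hull turns the Gray-Wyner region into the assisted residual information region. Their theorem allows a slack of $o(n)$ in the residual information $I(X^n;Y^n|W)$. We determine how far this slack can be reduced. For deterministic zero-error codes, the identity holds with any slack $g_n=o(n)$ such that $g_n-\frac12\ln n\to\infty$. For every dependent pair with full support, it fails if $g_n-\frac12\ln n\to-\infty$.

We also find the single-letter region which then takes its place. It comes from restricting the Gray-Wyner auxiliary variable to rank-one submatrices of the source distribution. For link rates in the interior of this smaller region, the least residual is bounded. For link rates outside it, but interior to the face of zero residual rate, the least residual is
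$$(1-\epsilon)\ln\Big(1+\frac{\sqrt n}{k+1}\Big)+O(1).$$
Here $\epsilon$ is the permitted probability of disagreement and $k$ is the number of private random bits of the genie. At these rates, and with vanishing disagreement, the residual can tend to zero if and only if $k/\sqrt n\to\infty$.

## I. Introduction

Two users who observe dependent sequences $X^n$ and $Y^n$ may try to agree on a random variable $W$ which accounts for the dependence. Gács and Körner [1] and Witsenhausen [2] showed that, without help, they can extract only what is explicitly common to a single pair of letters. In the assisted common information system of Prabhakaran and Prabhakaran [3], a genie who sees both sequences sends each user a message of limited rate. The possible trade-offs between the two message rates and $\frac1nI(X^n;Y^n|W)$ form the assisted residual information region.

The main theorem of [4] derives this region from the Gray-Wyner region [5] by an affine map and an increasing hull. The theorem reappears in [6, Theorem 4.3], and Li and El Gamal [7] later obtained both regions from a single mutual information region. In all these results the residual information is divided by $n$. The case of most interest is the face on which the residual rate is zero, since Wyner's common information [8], [9] is read off from it. On this face the theorem does not say whether $W$ makes the sequences nearly independent or leaves an unbounded amount of dependence.

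We determine the least residual on this face to within an additive constant, for every finite source and all rates off two boundary curves. For a deterministic genie it is either bounded or $\frac12\ln n+O(1)$, and a single-letter criterion decides which. We also find the effect of a fixed probability of disagreement, both on the face and on the rest of the region, and the effect of private randomness at the genie. The theorem of [4] follows as a consequence.

The closest earlier results on the achievability side concern channel simulation. The strong functional representation lemma [10] derandomizes a test channel at a cost of $\ln n+O(1)$. The optimal redundancy for simulating a memoryless channel has leading term $\frac12\ln n$ if the channel is non-singular [11]–[13], and it is bounded if the channel is singular [14]. Our deterministic codes adapt these ideas, and all our codes use the Poisson constructions of [10] and [15]. The converses in that literature do not apply here, because the genie need not simulate any prescribed channel and has rate to spare. The second-order analysis of the Gray-Wyner system in [16] concerns the link rates rather than the residual.

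Our main contributions are the converse, the exact region in which it applies, and the trade-off with randomness. The converse rests on an anti-concentration inequality for independent sequences. Rao and Yehudayoff [17] proved such an inequality for inner products of binary vectors. From them we take the use of Fourier analysis with the two sequences exposed in opposite orders, an ordering also familiar from [18] and [9]. We need a version which allows general alphabets and arbitrary row and column offsets, and which has the exact entropy threshold. The rank-one condition that emerges was used by Yu and Tan [19] as a sufficient condition for the exact common information to equal Wyner's.

## II. Preliminaries

Logarithms are natural. The pairs $(X_j,Y_j)$ are independent, with p.m.f. $p$ on a finite set $\mathcal X\times\mathcal Y$. An *auxiliary* is a finite random variable $U$ jointly distributed with $(X,Y)$. The increasing hull of $\mathcal S\subseteq\mathbb R^d$ is $i(\mathcal S)=\mathcal S+\mathbb R_+^d$, and $\mathcal S$ is *increasing* if $i(\mathcal S)=\mathcal S$. The imaginary unit is written $\mathbf i$.

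### A. Assisted Common Information System

**Definition II.1.** In an $(n,R_1,R_2,k,\epsilon)$ *code*, the genie observes $(X^n,Y^n)$ and $k$ independent fair bits which the users do not see. From these it computes messages $M_1,M_2$, which take at most $e^{nR_1}$ and $e^{nR_2}$ values. The users compute $W_1$ from $(X^n,M_1)$ and $W_2$ from $(Y^n,M_2)$, and we require $\Pr(W_1\ne W_2)\le\epsilon$. The *residual* of the code is $I(X^n;Y^n|W_1)$. The least residual of such a code is denoted by $\Delta_n(R_1,R_2;k,\epsilon)$.

The codes of [3], [4] have $k=0$. Their region $\mathcal R_{\sf ACI}$ consists of the triples $(R_1,R_2,R_{\sf RD})\in\mathbb R_+^3$ such that, for every $\eta>0$ and all large $n$,
$$\Delta_n(R_1+\eta,R_2+\eta;0,\eta)\le n(R_{\sf RD}+\eta).$$
We shall ask for no errors and a prescribed slack.

**Definition II.2.** For a sequence $g=(g_n)$, the region $\mathcal R^g_{\sf ACI}$ consists of the triples in $\mathbb R^3_+$ such that, for every $\eta>0$ and all large $n$,
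$$\Delta_n(R_1+\eta,R_2+\eta;0,0)\le nR_{\sf RD}+g_n .$$

### B. Gray-Wyner system

Gray and Wyner [5] describe $(X^n,Y^n)$ by two private messages and one public message. They showed that the achievable rates $(R_{\sf A},R_{\sf B},R_{\sf C})$ form the region
$$\mathcal R_{\sf GW}=i\big(\{(H(X|U),H(Y|U),I(X,Y;U)):U\text{ an auxiliary}\}\big).\tag{1}$$

**Definition II.3.** A rectangle $A\times B\subseteq\mathcal X\times\mathcal Y$ is *rank-one* if $p(x,y)=a(x)b(y)$ on it for some positive functions $a,b$. An auxiliary is *rank-one* if $X-U-Y$ is a Markov chain and the support of every $p_{X,Y|U=u}$ is a rank-one rectangle. The region $\mathcal R^\circ_{\sf GW}$ is defined by (1) with $U$ restricted to rank-one auxiliaries.

The Markov chain already makes each conditional distribution a product. The additional requirement is that $p$ itself be a product on the support of that distribution. For example, $U=X$ and $U=Y$ are rank-one.

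### C. Known connections

Let
$$f(R_{\sf A},R_{\sf B},R_{\sf C})=\big(R_{\sf A}+R_{\sf C}-H(X),\;R_{\sf B}+R_{\sf C}-H(Y),\;R_{\sf A}+R_{\sf B}+R_{\sf C}-H(X,Y)\big).$$
The main theorem of [4] is
$$\mathcal R_{\sf ACI}=i(f(\mathcal R_{\sf GW})).\tag{2}$$

The map $f$ sends the triple in (1) to $(I(Y;U|X),I(X;U|Y),I(X;Y|U))$. These triples form a compact convex set, by time-sharing and Carathéodory's theorem. Hence $i(f(\mathcal R_{\sf GW}))$ is closed and convex, and its lower boundary is
$$\rho(R_1,R_2)=\min\{I(X;Y|U):I(Y;U|X)\le R_1,\ I(X;U|Y)\le R_2\}.$$
The function $\rho$ is convex, nonincreasing, continuous for $R_1,R_2>0$, and zero for large rates.

Define the two faces
$$\mathcal W=\{(R_1,R_2):(R_1,R_2,0)\in i(f(\mathcal R_{\sf GW}))\},$$
$$\mathcal W^\circ=\{(R_1,R_2):(R_1,R_2,0)\in i(f(\mathcal R^\circ_{\sf GW}))\}.$$
Each is the increasing hull of the pairs
$$\big(H(Y|X)-H(Y|U),\ H(X|Y)-H(X|U)\big),\tag{3}$$
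taken over all $U$ with $X-U-Y$ for $\mathcal W$, and over rank-one $U$ for $\mathcal W^\circ$. Both sets are closed and convex, and $\mathcal W^\circ\subseteq\mathcal W$. Interiors are taken in $\mathbb R^2$.

## III. A Sharper Relationship between the Two Systems

Put
$$\lambda(n,k)=\ln\Big(1+\frac{\sqrt n}{k+1}\Big).$$

**Theorem III.1.** *Let $R_1,R_2>0$, and write $\Delta_n(k,\epsilon)=\Delta_n(R_1,R_2;k,\epsilon)$. There is a constant $C$, depending only on $p,R_1,R_2$, for which the following hold for every $\epsilon\in[0,1)$.*

*(a) $\frac1n\Delta_n(k,\epsilon)\to(1-\epsilon)\rho(R_1,R_2)$, uniformly in $k$.*

*(b) If $(R_1,R_2)\in\operatorname{int}\mathcal W$, then $\Delta_n(k,\epsilon)\le(1-\epsilon)\lambda(n,k)+C$ for all $n,k$.*

*(c) If $(R_1,R_2)\notin\mathcal W^\circ$, then $\Delta_n(k,\epsilon)\ge(1-\epsilon)\lambda(n,k)-C$ for all $n,k$.*

*(d) If $(R_1,R_2)\in\operatorname{int}\mathcal W^\circ$, then $\limsup_n\Delta_n(0,0)\le1$.*

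All proofs are in the appendix. Letting $\epsilon\to0$ in (a) gives (2). The other parts describe what the normalization in (2) hides. For deterministic zero-error codes, the theorem gives
$$\Delta_n(0,0)=\begin{cases}\Theta(n)&\text{outside }\mathcal W,\\[2pt] \tfrac12\ln n+O(1)&\text{in }(\operatorname{int}\mathcal W)\setminus\mathcal W^\circ,\\[2pt] O(1)&\text{in }\operatorname{int}\mathcal W^\circ.\end{cases}$$
The coefficient $\frac12$ does not depend on the alphabets or the rates. In particular, spare rate does not reduce it anywhere outside $\mathcal W^\circ$.

The reason for the middle case is as follows. A deterministic code partitions the pairs of sequences into cells, and on each cell the conditional distribution is proportional to $p^n$. For this distribution to resemble a product, $\ln p^n(x^n,y^n)$ must be close to a function of $x^n$ plus a function of $y^n$. At rates outside $\mathcal W^\circ$, this holds with probability only $O(1/\sqrt n)$ for typical pairs drawn from the product of the marginals of the cell. With $k$ random bits, the genie can compensate for discrepancies of size $O(k)$.

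The next theorem says how much randomness removes the residual altogether.

**Theorem III.2.** *Let $\epsilon_n\to0$; the choice $\epsilon_n=0$ is allowed. If $(R_1,R_2)\in(\operatorname{int}\mathcal W)\setminus\mathcal W^\circ$, then*
$$\Delta_n(R_1,R_2;k_n,\epsilon_n)\to0\quad\Longleftrightarrow\quad k_n/\sqrt n\to\infty .$$
*If $(R_1,R_2)\in\operatorname{int}\mathcal W^\circ$, then $k_n\to\infty$ is sufficient.*

In terms of regions, Theorem III.1 strengthens (2) as follows.

**Corollary III.3.** *If $g_n=o(n)$ and $g_n-\frac12\ln n\to\infty$, then*
$$\mathcal R^g_{\sf ACI}=i(f(\mathcal R_{\sf GW})).$$
*If $g_n\ge2$ and $g_n-\frac12\ln n\to-\infty$, then*
$$\mathcal R^g_{\sf ACI}=i(f(\mathcal R^\circ_{\sf GW}))\ \cup\ \big(i(f(\mathcal R_{\sf GW}))\cap\{R_{\sf RD}>0\}\big).$$

We do not determine the order of the residual on the boundaries of $\mathcal W$ and $\mathcal W^\circ$. We also leave open when a deterministic genie can make the bounded residual in (d) tend to zero.

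## IV. Application to Wyner's Common Information

Wyner's common information is ${\rm C}_{\sf Wyner}=\min_{X-U-Y}I(X,Y;U)$. It is also the least rate of a function $W$ of $(X^n,Y^n)$ with $I(X^n;Y^n|W)=o(n)$; see [8] and [9, Section III]. Let ${\rm C}^\circ$ be the same minimum taken over rank-one auxiliaries. Adding the coordinates in (3) gives
$${\rm C}_{\sf Wyner}=I(X;Y)+\min_{\mathcal W}(R_1+R_2),\qquad {\rm C}^\circ=I(X;Y)+\min_{\mathcal W^\circ}(R_1+R_2).\tag{4}$$

**Corollary IV.1.** *Let $D_n(R)$ be the least value of $I(X^n;Y^n|W)$ over functions $W$ of $(X^n,Y^n)$ which take at most $e^{nR}$ values.*

- *If $0\le R<{\rm C}^\circ$, then $D_n(R)\ge\frac12\ln n-O(1)$.*
- *If $R>{\rm C}_{\sf Wyner}$, then $D_n(R)\le\frac12\ln n+O(1)$.*
- *If $R>{\rm C}^\circ$, then $\limsup_nD_n(R)\le1$.*

Thus ${\rm C}^\circ$ is the threshold rate for a bounded residual. It equals Wyner's rate exactly when some optimal auxiliary is rank-one, which is the condition used in [19]. This fails for every dependent source with full support.

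**Proposition IV.2.** *If $p$ is strictly positive and $X,Y$ are dependent, then ${\rm C}^\circ>{\rm C}_{\sf Wyner}$, and $(\operatorname{int}\mathcal W)\setminus\mathcal W^\circ$ is a nonempty open set.*

### A. Two Examples

**Example IV.1.** Let $X$ be a fair bit, and let $Y$ be $X$ flipped with probability $q\in(0,\frac12)$. Write $h$ for the binary entropy function, and define $a\in(0,\frac12)$ by $2a(1-a)=q$. Wyner [8] showed that ${\rm C}_{\sf Wyner}=\ln2+h(q)-2h(a)$, attained with $H(X|U)=H(Y|U)=h(a)$.

Here a rank-one rectangle lies within one row or one column. So every rank-one auxiliary satisfies
$$H(X|U)+H(Y|U)=H(X\oplus Y|U)\le h(q).$$
Time-sharing between $U=X$ and $U=Y$ gives equality. Therefore $\mathcal W^\circ=\{(R_1,R_2)\in\mathbb R_+^2:R_1+R_2\ge h(q)\}$ and ${\rm C}^\circ=\ln2$.

For equal link rates $R>0$, the least residual of a deterministic zero-error code is

- linear in $n$ if $R<h(q)-h(a)$;
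- $\frac12\ln n+O(1)$ if $h(q)-h(a)<R<h(q)/2$;
- bounded if $R>h(q)/2$.

As $q\to\frac12$, Wyner's common information tends to zero, while ${\rm C}^\circ$ remains one full bit.

**Example IV.2.** The oblivious transfer distributions studied in [4] are uniform on their supports. Every rectangle inside the support is then rank-one, so $\mathcal W^\circ=\mathcal W$. For these sources the least residual is at most $1+o(1)$ throughout $\operatorname{int}\mathcal W$.

## Appendix

We first prove one coding lemma and three lemmas for the converse.

**Lemma A.1.** *Let $U$ be an auxiliary with $I(Y;U|X)<R_1$, $I(X;U|Y)<R_2$ and $I(X,Y;U)<R_0$. There are $\sigma\ge0$ and sequences $\xi_n\to0$, $\omega_k\to0$ with the following property. For all $n$ and $k\le n^{2/3}$, some $(n,R_1,R_2,k,0)$ code has at most $e^{nR_0}$ output values and residual at most*
$$nI(X;Y|U)+\xi_n+\min\big\{2+\ln(1+8d),\ \omega_k+6\sqrt d\big\},\qquad d=\frac{\sigma\sqrt n+2}{k+1}.\tag{5}$$
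*If $U$ is rank-one, we may take $\sigma=0$, and for $k=0$ the minimum may be replaced by $1$.*

*Proof.* Write $S=(X^n,Y^n)$, and let $U^n$ be the output of the memoryless channel $p_{U|X,Y}$ on input $S$.

*Labels.* In general, put $V=U^n$ and $m(V)=-nH(U|X,Y)$, and let $\sigma^2$ be the variance of $\ln p_{U|X,Y}(U|X,Y)$.

If $U$ is rank-one, then $p_{U|X,Y}(u|x,y)=a_u(x)b_u(y)$ on the support of $(U,X,Y)$, for some positive $a_u,b_u$. In this case put instead
$$V=(U^n,A,B),\quad A=\prod_ja_{U_j}(X_j),\quad B=\prod_jb_{U_j}(Y_j),\quad m(V)=\ln AB,\quad\sigma=0.$$
Given $U^n$, the sequences $X^n$ and $Y^n$ are independent, $A$ depends only on $X^n$, and $B$ only on $Y^n$. So they remain independent given $V$. Also, $(A,B)$ is determined by the joint type of $(U^n,X^n,Y^n)$.

In both cases, each $u^n$ occurs in at most polynomially many labels $v$, and
$$P(V|S)=P(U^n|S),\qquad I(X^n;Y^n|V)=nI(X;Y|U),\qquad \mathbb E|\ln P(V|S)-m(V)|\le\sigma\sqrt n.\tag{6}$$

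*Use of the random bits.* Let $N=\lfloor2^{k/2}\rfloor$ and $L=\sum_{j\le N}1/j$. Then
$$N\ge L\ge\max\{1,\ln(N+1)\}\ge(k+1)/4.$$
Round the distribution function of the p.m.f. $1/(jL)$, $j\le N$, down to multiples of $2^{-k}$. This gives a p.m.f. $\pi$ which can be sampled with $k$ bits, and
$$j\pi(j)\le 1/L+N2^{-k}\le1/L+1/N.\tag{7}$$
The genie draws $J\sim\pi$.

*Selection of a point.* Let $\Pi$ be a Poisson process of points $(v,z)$, independent of $(S,J)$. Its intensity is counting measure on the labels times Lebesgue measure on $(0,\infty)$. Given $S=s$, assign the time $z/P(v|s)$ to each point with $P(v|s)>0$. These times form a unit-rate Poisson process, with independent labels of law $P(\cdot|s)$.

The genie selects the point with the $J$-th smallest time. Call this point $(V,Z)$ and its time $T$, and let $\Pi'$ be the rest of the process. Then $(S,V)$ has the joint law specified above. Given $J$, the time $T$ is a sum of $J$ independent standard exponentials.

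The Mecke equation [20, Chapter 4] states that a Poisson process with intensity $\Lambda$ satisfies
$$\mathbb E\sum_{\zeta\in\Pi}\phi(\zeta,\Pi\setminus\{\zeta\})=\int\mathbb E\,\phi(\zeta,\Pi)\,\Lambda(d\zeta)$$
for all measurable $\phi\ge0$. Let $N_s(t)$ count the points of $\Pi'$ whose time is less than $t$. By this equation, given $(S,V)=(s,v)$, the pair $(Z,\Pi')$ has density
$$\frac{\pi\big(1+N_s(z/P(v|s))\big)}{P(v|s)}$$
with respect to Lebesgue measure times the law of $\Pi$. At the realized outcome, this density equals $\pi(J)T/Z$.

Let $r$ be a positive probability density on $\mathbb R$. Compare the law above with the law of density $r(\ln z-m(v))/z$, which does not depend on $s$. The variational upper bound on mutual information gives
$$I(S;Z,\Pi'|V)\le\mathbb E\ln\frac{\pi(J)\,T}{r(\ln Z-m(V))}.\tag{8}$$

For $b>0$, choose $r(t)=(L+2b)^{-1}\exp(-\operatorname{dist}(t,[0,L])/b)$. We have
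$$\ln Z-m(V)=\ln J+\ln(T/J)+\big(\ln P(V|S)-m(V)\big),\qquad \ln J\in[0,L].$$
The mean logarithm of a standard exponential exceeds $-1$, so concavity gives $-1\le\mathbb E\ln(T/J)\le0$. Since $\max\{\ln t,0\}\le t/e$, it follows that $\mathbb E|\ln(T/J)|\le2$. By (6) and (7), the right side of (8) is therefore at most
$$\ln(1+L/N)+\ln(1+2b/L)+\frac{\sigma\sqrt n+2}{b}.$$
The choices $b=\sigma\sqrt n+2$ and $b=\sqrt{(\sigma\sqrt n+2)L}$ give the two terms of the minimum in (5), with $\omega_k=L/N$.

If $U$ is rank-one and $k=0$, then $J=1$ and $\ln Z-m(V)=\ln T$. The choice $r(t)=\exp(t-e^t)$ makes the right side of (8) equal to $\mathbb ET=1$.

In every case, the chain rule and (6) give
$$I(X^n;Y^n|V,Z,\Pi)=I(X^n;Y^n|V,Z,\Pi')\le nI(X;Y|U)+I(S;Z,\Pi'|V).\tag{9}$$

*Messages.* Choose $\eta>0$ so that the three rate inequalities in the hypothesis hold with margin $3\eta$. Let $(O,R)$ be one of $(X^n,R_1)$, $(Y^n,R_2)$ and $(\text{constant},R_0)$. Form the list
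$$\{(v,z)\in\Pi:\ z\le e^{n(R-\eta)}P(u^n|O)\},$$
where $u^n$ is the sequence contained in $v$. Its expected length is at most a polynomial in $n$ times $e^{n(R-\eta)}$.

Since $Z=T\,P(U^n|S)$, the selected point is on the list unless
$$T>e^{n\eta}\qquad\text{or}\qquad \frac{P(U^n|S)}{P(U^n|O)}>e^{n(R-2\eta)}.$$
The first event has probability at most $Ne^{-n\eta}$. The second has exponentially small probability by Hoeffding's inequality.

Let $E$ be the indicator that one of the three lists misses the selected point or has more than $\lfloor e^{nR}\rfloor-1$ entries. With Markov's inequality for the lengths, $\Pr(E=1)$ is exponentially small, uniformly in $k\le n^{2/3}$.

If $E=0$, the genie sends each user the position of the selected point in that user's list, and both output that point. If $E=1$, it sends both a reserved symbol, which they output. The users always agree. For fixed $\Pi$, their output $W$ takes at most $e^{nR_0}$ values. Finally,
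$$\begin{aligned}I(X^n;Y^n|W,\Pi)&\le I(X^n;Y^n|V,Z,\Pi,E)+\Pr(E=1)\,n\ln|\mathcal X|\\&\le I(X^n;Y^n|V,Z,\Pi)+H(E)+\Pr(E=1)\,n\ln|\mathcal X|.\end{aligned}$$
The last two terms are bounded by some $\xi_n\to0$. Now apply (9), and fix a realization of $\Pi$ whose residual is at most the average. ∎

For p.m.f.s $\alpha$ on $\mathcal X$ and $\beta$ on $\mathcal Y$, draw $x,x'\sim\alpha$ and $y,y'\sim\beta$ independently. Let $\gamma(\alpha,\beta)$ be the probability that the condition
$$p(x,y)p(x',y')=p(x,y')p(x',y)>0\tag{10}$$
fails. The function $\gamma$ is continuous. It vanishes exactly when $\operatorname{supp}\alpha\times\operatorname{supp}\beta$ is rank-one.

In the next two lemmas, $X^n\sim\mu$ and $Y^n\sim\nu$ are *independent*, with arbitrary laws $\mu$ and $\nu$, and $Q=\mu\times\nu$. Let $\alpha_j$ be the conditional law of $X_j$ given $X^{j-1}$. Let $\beta_j$ be the conditional law of $Y_j$ given $Y_{j+1}^n$. For arbitrary real functions $\varphi,\psi$, put
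$$\Gamma=\sum_{j=1}^n\gamma(\alpha_j,\beta_j),\qquad F=\ln p^n(X^n,Y^n)-\varphi(X^n)-\psi(Y^n).$$
This defines $F$ on $\Omega=\{p^n(X^n,Y^n)>0\}$. We set $F=0$ elsewhere.

**Lemma A.2.** *There are $c,C_0>0$ and $\theta_0\in(0,1]$, depending only on $p$, such that*
$$\big|\mathbb E_Q[1_\Omega\,e^{\mathbf i\theta F+s\Gamma}]\big|\le1\tag{11}$$
*for all real $\theta$ with $|\theta|\le\theta_0$ and all complex $s$ with $\operatorname{Re}s\le c\theta^2$. Moreover, for every real $t$,*
$$\mathbb E_Q\big[1_\Omega\,\Gamma\,1\{|F-t|\le1\}\big]\le C_0\sqrt n.\tag{12}$$

*Proof.* Let $K(x,y)=e^{\mathbf i\theta\ln p(x,y)}$ if $p(x,y)>0$, and $K(x,y)=0$ otherwise. Define $\mathsf T:L^2(\alpha)\to L^2(\beta)$ by $(\mathsf Tg)(y)=\sum_x\alpha(x)K(x,y)g(x)$. Then
$$\|\mathsf T\|^4\le\operatorname{tr}\big[(\mathsf T^*\mathsf T)^2\big]=\sum_{x,x',y,y'}\alpha(x)\alpha(x')\beta(y)\beta(y')\operatorname{Re}\Big[K(x,y)K(x',y')\overline{K(x,y')K(x',y)}\Big].$$
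The real part is $1$ if (10) holds. Otherwise it is either $0$ or $\cos(\theta D)$, where $D$ is one of finitely many nonzero numbers determined by $p$. For suitable $c$ and $\theta_0$, these other values are at most $1-4c\theta^2$ whenever $|\theta|\le\theta_0$. Hence
$$\|\mathsf T\|\le e^{-c\theta^2\gamma(\alpha,\beta)}.\tag{13}$$

Let $\mathcal H_j$ be the $L^2$ space of the law of $(X^j,Y_{j+1}^n)$. Define $\mathsf M_j:\mathcal H_j\to\mathcal H_{j-1}$ by
$$(\mathsf M_jg)(x^{j-1},y_j^n)=e^{s\gamma(\alpha_j,\beta_j)}\sum_{x_j}\alpha_j(x_j)K(x_j,y_j)\,g(x^j,y_{j+1}^n).$$
Both spaces split into orthogonal blocks indexed by $(x^{j-1},y_{j+1}^n)$, with the same weights. By independence, the blocks are $L^2(\alpha_j)$ in $\mathcal H_j$ and $L^2(\beta_j)$ in $\mathcal H_{j-1}$. On each block, $\mathsf M_j$ acts as $e^{s\gamma(\alpha_j,\beta_j)}\mathsf T$. By (13), $\mathsf M_j$ is a contraction.

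The expectation in (11) equals
$$\mathbb E_Q\Big[e^{-\mathbf i\theta\psi(Y^n)}\,\big(\mathsf M_1\cdots\mathsf M_n\,e^{-\mathbf i\theta\varphi}\big)(Y^n)\Big].$$
So (11) follows from the Cauchy-Schwarz inequality.

This expectation is an entire function of $s$. Cauchy's estimate on the disc $|s|\le c\theta^2$, together with $0\le\Gamma\le n$, gives
$$\big|\mathbb E_Q[1_\Omega\Gamma e^{\mathbf i\theta F}]\big|\le\min\{n,\,1/(c\theta^2)\}.$$
We finish with Esseen's smoothing argument. The Fejér kernel $\kappa(z)=\int_{-\theta_0}^{\theta_0}(1-|\theta|/\theta_0)e^{\mathbf i\theta z}d\theta$ is nonnegative, and is at least $\theta_0/2$ for $|z|\le1$. So the left side of (12) is at most
$$\frac2{\theta_0}\mathbb E_Q[1_\Omega\Gamma\kappa(F-t)]\le\frac2{\theta_0}\int_{\mathbb R}\min\{n,1/(c\theta^2)\}\,d\theta=\frac{8}{\theta_0}\sqrt{n/c}.\qquad∎$$

Call $\mathcal K\subseteq\mathbb R^2$ *excluded* if it is closed and increasing and contains no pair $(H(X|U),H(Y|U))$ with $U$ rank-one.

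**Lemma A.3.** *Let $\mathcal K$ be excluded. There are $\delta,C_1>0$, depending only on $p$ and $\mathcal K$, with the following property. Let $G$ be the event that $\Omega$ occurs, the joint type of $(X^n,Y^n)$ is within $\delta$ of $p$ in every entry, and*
$$\Big(-\tfrac1n\ln\mu(X^n),\ -\tfrac1n\ln\nu(Y^n)\Big)\in\mathcal K.$$
*Then, for every interval $\mathcal I$ of length $\ell\ge1$,*
$$Q(G,\ \Gamma<\delta n)\le C_1/n,\qquad Q(G,\ F\in\mathcal I)\le C_1\ell/\sqrt n.\tag{14}$$

*Proof.* Let $\mathcal C$ be the convex hull of the vectors
$$\Psi(\alpha,\beta)=\big(\alpha\times\beta,\ H(\alpha),\ H(\beta),\ \gamma(\alpha,\beta)\big).$$
It is compact. A point $(p,h_1,h_2,0)\in\mathcal C$ describes a rank-one auxiliary with $H(X|U)=h_1$ and $H(Y|U)=h_2$. Therefore there is a $\delta>0$ such that, for all $(q,h_1,h_2,\bar\gamma)\in\mathcal C$,
$$\|q-p\|_\infty\le3\delta\ \text{ and }\ (h_1+\delta,h_2+\delta)\in\mathcal K\quad\Longrightarrow\quad\bar\gamma\ge\delta.\tag{15}$$
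Indeed, a limit of counterexamples as $\delta\to0$ would contradict the assumption on $\mathcal K$.

We apply (15) to $(q,h_1,h_2,\Gamma/n)=\frac1n\sum_j\Psi(\alpha_j,\beta_j)$. For fixed $(x,y)$,
$$1\{X_j=x,Y_j=y\}-\alpha_j(x)\beta_j(y)=\big(1\{X_j=x\}-\alpha_j(x)\big)1\{Y_j=y\}+\alpha_j(x)\big(1\{Y_j=y\}-\beta_j(y)\big).$$
Given $Y^n$, the first terms on the right are bounded martingale differences in increasing $j$. Given $X^n$, the second terms are bounded martingale differences in decreasing $j$.

Likewise, $-\ln\alpha_j(X_j)-H(\alpha_j)$ and $-\ln\beta_j(Y_j)-H(\beta_j)$ are martingale differences in these respective orders. Their variances are at most $|\mathcal X|$ and $|\mathcal Y|$.

By Chebyshev's inequality, outside an event of probability $O(1/n)$ the average over $j$ of each of these sequences has absolute value at most $\delta$. In that case $q$ is within $2\delta$ of the joint type, and
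$$-\tfrac1n\ln\mu(X^n)\le h_1+\delta,\qquad-\tfrac1n\ln\nu(Y^n)\le h_2+\delta.$$
If $G$ also occurs, then (15) gives $\Gamma\ge\delta n$. This proves the first bound.

For the second bound, write
$$Q(G,\ F\in\mathcal I)\le Q(G,\ \Gamma<\delta n)+\frac{\mathbb E_Q[1_\Omega\,\Gamma\,1\{F\in\mathcal I\}]}{\delta n}.$$
Cover $\mathcal I$ by at most $\ell$ intervals of length $2$ and apply (12). ∎

We now return to the source law. Let $P$ be the joint law of $(W,X^n,Y^n)$, where $W$ is a function of the source sequences and $k$ independent fair bits. Let $\mu_w$ and $\nu_w$ be the laws of $X^n$ and $Y^n$ given $W=w$.

**Lemma A.4.** *If $\mathcal K$ is excluded, there is a $C_2$, depending only on $p$ and $\mathcal K$, such that*
$$I(X^n;Y^n|W)\ge\lambda(n,k)\;P\Big[\big(-\tfrac1n\ln\mu_W(X^n),-\tfrac1n\ln\nu_W(Y^n)\big)\in\mathcal K\Big]-C_2.\tag{16}$$

*Proof.* Let $Q(w,x^n,y^n)=P(w)\mu_w(x^n)\nu_w(y^n)$, and let $\iota=\ln(P/Q)$ on the support of $P$. Then $I(X^n;Y^n|W)=\mathbb E_P\,\iota$.

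For each $w$, define $G$, $\Gamma$ and $F$ as above from $\mu_w$ and $\nu_w$, with $\varphi=\ln P(w)+\ln\mu_w$ and $\psi=\ln\nu_w$. Averaging over $w$ shows that (11) and (14) hold for this $Q$.

On the support of $P$, we have $F=\iota-\ln P(W|X^n,Y^n)$. Every nonzero value of $P(w|x^n,y^n)$ is at least $2^{-k}$. Hence
$$\iota\le F\le\iota+k.\tag{17}$$
By (14) and (17),
$$P(G,\ t-1<\iota\le t)\le e^t\,Q(G,\ t-1<F\le t+k)\le C_1e^t\,\frac{k+1}{\sqrt n}.$$
Summing over $t,t-1,t-2,\dots$ gives $P(G,\ \iota\le t)\le2C_1e^t(k+1)/\sqrt n$.

Also $P(\iota\le-t)\le e^{-t}$, so the negative part of $\iota$ has mean at most $1$. Put $\lambda_0=\max\{0,\ln(\sqrt n/(k+1))\}$. Then
$$\mathbb E_P\,\iota\ge-1+\int_0^{\lambda_0}P(G,\ \iota>t)\,dt\ge\lambda_0P(G)-2C_1-1.$$
Under $P$, the event $\Omega$ is certain, and the condition on the type fails with probability $O(1/n)$. So $P(G)$ differs from the probability in (16) by $O(1/n)$. Since $\lambda(n,k)-\ln2\le\lambda_0\le\ln n$, the lemma follows. ∎

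### Proof of Theorem III.1

*Upper bounds.* If $X$ is constant, all residuals are zero. Otherwise, choose $m=O(\ln n)$ so that every value of $X^m$ has probability at most $1/n$. Choose $\mathcal D\subseteq\mathcal X^m$ with probability in $[\epsilon-1/n,\epsilon]$.

On the last $n-m$ letters, use a zero-error code with rates $(R_1-\eta,R_2-\eta)$ and output $W$. The genie also sends $X^m$ to the second user, which fits within rate $R_2$ for large $n$. The second user outputs $(X^m,W)$. The first does the same unless $X^m\in\mathcal D$, in which case she outputs $X^n$ with a distinguishing tag. The probability of disagreement is at most $\epsilon$. The residual is that of the shorter code multiplied by $\Pr(X^m\notin\mathcal D)$. Thus, for fixed small $\eta>0$ and all large $n$,
$$\Delta_n(R_1,R_2;k,\epsilon)\le(1-\epsilon)\,\Delta_{n-m}(R_1-\eta,R_2-\eta;k,0)+\ln|\mathcal X|.\tag{18}$$

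For (a), apply Lemma A.1 with $k=0$ to an auxiliary attaining $\rho(R_1-2\eta,R_2-2\eta)$. Then use (18) and let $\eta\to0$.

For (b), this auxiliary has $I(X;Y|U)=0$ when $\eta$ is small. If $k\le n^{2/3}$, then (5) is at most $\lambda(n,k)+O(1)$. For larger $k$, use only $\lfloor n^{2/3}\rfloor$ bits, and (5) is $O(1)$. Applying these bounds at length $n-m$ in (18) gives (b). Small $n$ are covered by enlarging $C$.

Part (d) is the last assertion of Lemma A.1.

*Lower bound in (a).* We use the change-of-measure method of Gu and Effros [21]. Take any sequence of codes, with arbitrary $k$, and put $W=W_1$. Use tildes for quantities conditioned on $\{W_1=W_2\}$. Then
$$I(X^n;Y^n|W)\ge(1-\epsilon)\tilde I(X^n;Y^n|W)-\ln2.$$
Also $\tilde H(W|X^n)\le nR_1$ and $\tilde H(W|Y^n)\le nR_2$.

The conditioned source law is at most $p^n/(1-\epsilon)$. So its expected joint type $q_n$ tends to $p$, and its divergence from $p^n$ is at most $\ln\frac1{1-\epsilon}$. Consequently
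$$\tilde H(Y^n|X^n)\ge n\sum_{x,y}q_n(x,y)\ln\frac1{p(y|x)}-\ln\frac1{1-\epsilon}=nH(Y|X)-o(n).$$
The same holds with $X$ and $Y$ exchanged.

Let $J$ be independent and uniform on $\{1,\dots,n\}$, and put $U=(J,W,X^{J-1},Y^{J-1})$. The pair $(X_J,Y_J)$ has law $q_n$. The chain rule gives
$$\begin{aligned}\tilde H(Y_J|X_J,U)&\ge\tfrac1n\tilde H(Y^n|X^n,W)\ge H(Y|X)-R_1-o(1),\\ \tilde H(X_J|Y_J,U)&\ge\tfrac1n\tilde H(X^n|Y^n,W)\ge H(X|Y)-R_2-o(1),\\ \tilde I(X_J;Y_J|U)&\le\tfrac1n\tilde I(X^n;Y^n|W).\end{aligned}$$
The vector formed by $q_n$ and the three left sides lies in a compact set, namely the convex hull of the vectors $(q,H_q(Y|X),H_q(X|Y),I_q(X;Y))$ over all p.m.f.s $q$. Each of its limit points therefore describes an auxiliary which is feasible for $\rho(R_1,R_2)$. Hence $\liminf\frac1n\tilde I(X^n;Y^n|W)\ge\rho(R_1,R_2)$.

*Part (c).* Choose $\eta>0$ with $(R_1+2\eta,R_2+2\eta)\notin\mathcal W^\circ$. By (3), the set
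$$\mathcal K=\{(h_1,h_2):\ h_1\ge H(X|Y)-R_2-2\eta,\ \ h_2\ge H(Y|X)-R_1-2\eta\}$$
is excluded.

Take any code and put $W=W_1$. For each $x^n$, at most $e^{nR_1}$ values $w$ are possible. For each of them, the sequences $y^n$ with $p^n(y^n|x^n)<e^{-n(R_1+\eta)}\nu_w(y^n)$ have total conditional probability at most $e^{-n(R_1+\eta)}$. So
$$P\big[\nu_W(Y^n)>e^{n(R_1+\eta)}p^n(Y^n|X^n)\big]\le e^{-n\eta}.$$
The same argument for the second user gives
$$P\big[W_1=W_2,\ \mu_W(X^n)>e^{n(R_2+\eta)}p^n(X^n|Y^n)\big]\le e^{-n\eta}.$$
Except with probability $O(1/n)$, the quantities $-\frac1n\ln p^n(Y^n|X^n)$ and $-\frac1n\ln p^n(X^n|Y^n)$ are within $\eta$ of their means. Hence
$$P\Big[\big(-\tfrac1n\ln\mu_W(X^n),-\tfrac1n\ln\nu_W(Y^n)\big)\in\mathcal K\Big]\ge1-\epsilon-O(1/n),\tag{19}$$
uniformly in $k$ and $\epsilon$. Lemma A.4 now gives (c). ∎

### Proof of Theorem III.2

Both sufficiency statements follow from the second term of the minimum in (5), using $\min\{k_n,\lfloor n^{2/3}\rfloor\}$ bits. In $\operatorname{int}\mathcal W^\circ$ we use a rank-one auxiliary, for which $\sigma=0$.

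For necessity, suppose that the residuals tend to zero while $k_n\le M\sqrt n$ along a subsequence. Use the set $\mathcal K$ from the proof of (c) and the notation from the proof of Lemma A.4. By Pinsker's inequality, the total variation distance between $P$ and $Q$ tends to zero.

By (19), $P(G)\to1$. Also $\mathbb E_P|\iota|$ is bounded, so (17) shows that $F/\sqrt n\in[-1,M+1]$ with $P$-probability tending to one. Both statements transfer to $Q$. By (14), $Q(\Gamma\ge\delta n)\to1$ as well. Along a further subsequence, the $Q$-law of $(F/\sqrt n,\Gamma/n)$ therefore converges to the law of a pair
$$(\Phi,\Xi)\in[-1,M+1]\times[\delta,1].$$

Fix a real $\tau$. Apply (11) with $\tau/\sqrt n$ and $s/n$ in place of $\theta$ and $s$, and pass to the limit. This gives
$$\big|\mathbb E\,e^{\mathbf i\tau\Phi+s\Xi}\big|\le1\qquad\text{whenever }\operatorname{Re}s\le c\tau^2.$$
The entire function $s\mapsto\mathbb E\,e^{\mathbf i\tau\Phi+s(\Xi-\delta)}$ is bounded on this half-plane, because $0\le\Xi-\delta\le1$. On the boundary line, its modulus is at most $e^{-c\delta\tau^2}$. By the Phragmén-Lindelöf principle, the same bound holds at $s=0$. Thus
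$$|\mathbb E\,e^{\mathbf i\tau\Phi}|\le e^{-c\delta\tau^2}\qquad\text{for all real }\tau.$$
By Fourier inversion, $\Phi$ has a density which extends to an entire function. This density vanishes on the real line outside $[-1,M+1]$, so it vanishes identically. This is a contradiction. ∎

### Proof of Corollary III.3

In both cases $g_n=o(n)$. Theorem III.1(a) and the closedness of $i(f(\mathcal R_{\sf GW}))$ give $\mathcal R^g_{\sf ACI}\subseteq i(f(\mathcal R_{\sf GW}))$.

Take a point of $i(f(\mathcal R_{\sf GW}))$ with $R_{\sf RD}>0$. Since $\rho$ is convex and vanishes for large rates, $\rho(R_1+\eta,R_2+\eta)<R_{\sf RD}$ for every $\eta>0$. By (a), the point belongs to $\mathcal R^g_{\sf ACI}$ in both cases.

It remains to consider $R_{\sf RD}=0$. In the first case, (b) admits every point of $\mathcal W$. In the second case, (d) admits every point of $\mathcal W^\circ$. If $(R_1,R_2)\notin\mathcal W^\circ$, then $(R_1+\eta,R_2+\eta)\notin\mathcal W^\circ$ for small $\eta$, and (c) rules the point out. Finally, $i(f(\mathcal R^\circ_{\sf GW}))=\mathcal W^\circ\times\mathbb R_+\subseteq i(f(\mathcal R_{\sf GW}))$, which gives the stated form. ∎

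### Proof of Corollary IV.1

The upper bounds follow from Lemma A.1 with $k=0$, $R_0=R$ and large $R_1,R_2$.

For the lower bound, choose $\eta>0$ with $R+2\eta<{\rm C}^\circ$. The set
$$\mathcal K=\{(h_1,h_2):h_1+h_2\ge H(X,Y)-R-2\eta\}$$
is excluded. Summing over the at most $e^{nR}$ values of $W$ gives
$$P\big[\mu_W(X^n)\nu_W(Y^n)>e^{n(R+\eta)}p^n(X^n,Y^n)\big]\le e^{-n\eta}.$$
With Chebyshev's inequality for $\ln p^n(X^n,Y^n)$, this shows that the probability in (16) is $1-O(1/n)$. Apply Lemma A.4 with $k=0$. ∎

### Proof of Proposition IV.2

An auxiliary with $X-U-Y$ is a decomposition $p=\sum_uP(u)\,\alpha_u\times\beta_u$. It attains ${\rm C}_{\sf Wyner}$ exactly when it maximizes $\sum_uP(u)(H(\alpha_u)+H(\beta_u))$.

Suppose that a rank-one auxiliary is a maximizer. Since $p$ does not have rank one, for each $u$ one of $\alpha_u,\beta_u$ has a zero entry. Let $\alpha_u^t$ and $\beta_u^t$ be their mixtures with the uniform distributions, with weight $t$ on the uniform part. Entrywise,
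$$\sum_uP(u)\,\alpha^t_u\times\beta^t_u\le p+3t\le(1+Mt)\,p,\qquad M=\frac{3}{\min_{x,y}p(x,y)}.$$
Divide the left side by $1+Mt$, and make up the difference from $p$ with point masses. This is another decomposition of $p$ into product distributions.

The entries which were zero raise the objective by at least $c't\ln(1/t)$, for some $c'>0$. All other changes are $O(t)$. For small $t$ this contradicts maximality. The minimum defining ${\rm C}^\circ$ is attained, so ${\rm C}^\circ>{\rm C}_{\sf Wyner}$.

Finally, add a small $(\eta,\eta)$ to a point of $\mathcal W$ with least sum rate. By (4), the result lies in $(\operatorname{int}\mathcal W)\setminus\mathcal W^\circ$. This set is open because $\mathcal W^\circ$ is closed. ∎
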